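# Concentration, Discretization Loss and Hardness in the Planar Emergency Response Problem with Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the emergency response problem of Yu, Henderson and Pasupathy, volunteers form a planar Poisson process whose mean measure is chosen to minimize the probability of death. They ask what changes when more than one volunteer must respond. We study the case where the outcome depends on the distance to the $m$th nearest volunteer, through a strictly increasing concave function with finite initial slope. We prove that the problem changes character between $m=1$ and $m=2$ in three ways.

First, for $m\ge2$, every local minimizer puts positive mass on a curve of finite length, possibly a single point. This holds for every norm, budget and compactly supported incident distribution. For $m=1$ no minimizer does so, provided travel is Euclidean and the incident density is bounded above and below on a convex city.

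Second, for Riemann integrable incident densities we prove a large-budget limit theorem for the optimal value. If volunteers are spread uniformly over area units much larger than their spacing, then for every $m\ge2$ the excess probability of death is inflated by a factor bounded away from one. For $m=1$, such units can be asymptotically lossless.

Third, for finitely many sites, Euclidean travel and the standard logistic survival curve, additive $\varepsilon$-approximation takes time polynomial in the input, the budget and $1/\varepsilon$ when $m=1$. For every fixed $m\ge2$ this is impossible unless P = NP.

## 1. INTRODUCTION.

Community first responder systems alert trained volunteers who happen to be near a cardiac arrest. Their benefit depends on how many volunteers there are and where they spend their time. Van den Berg et al. [15] model available volunteers as a Poisson process and optimize its intensity, which they take to be constant on each of finitely many area units. Yu, Henderson and Pasupathy [16] remove that restriction. They show that the resulting problem over measures is convex and solve it by Frank-Wolfe recursions.

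In both formulations the outcome is decided by the first volunteer to arrive. Some tasks, however, cannot begin until several people are present. The first open direction listed in [16] is the effect on optimal measures of requiring more than the closest volunteer. The same paper asks how much is lost by using area units, and which measure optimization problems are tractable. We address all three questions for the basic team model, in which $m$ volunteers must arrive.

One expects some clustering to pay when teams are large and volunteers are scarce. With teams of two, a smooth incident density and thousands of volunteers, one might instead expect a smooth optimum. We show that this never happens.

The reason is an exact balance. At very short range, volunteer mass repels itself where a volunteer tends to be the $m$th to arrive. It attracts itself where a volunteer tends to be the $(m-1)$th. Each rank is filled once per incident, so the two effects would cancel on average if all delays were equally costly. Concavity of the death probability gives the earlier rank more weight, and attraction wins. The only exception is $m=1$, where there is no earlier rank.

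### 1.1. Problem Setup

Travel time is measured by an arbitrary norm $\|\cdot\|$ on $\mathbb R^2$. Its closed balls are $B(y,t)$, and its unit ball $K$ has area $\omega$. We write $|\cdot|$ for the Euclidean norm. The incident location has law $\eta$, supported in a compact set $\mathcal S$.

Throughout, the death probability $\beta:[0,\infty)\to[0,1]$ is strictly increasing and concave, and its right derivative $\beta'$ satisfies $\beta'(0)<\infty$. Thus $\beta'$ is positive and nonincreasing. Put $\beta(\infty)=\lim_{t\to\infty}\beta(t)$ and $\beta'(\infty)=0$. The example used in [16] is

$$\beta(t)=1-\left(1+e^{0.679+0.262t}\right)^{-1}.\tag{1}$$

Volunteers form a Poisson process, independent of the incident, with mean measure $\mu$ of total mass $b>0$. Let $X_j$ be the location of the $j$th nearest volunteer to the incident, with ties broken at random, and let $R_j$ be its distance. If there are fewer than $j$ volunteers, then $R_j=\infty$ and events concerning $X_j$ do not occur. Define

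$$\pi_j(s)=\frac{e^{-s}s^j}{j!},\qquad \pi_{-1}=0,\qquad F_m=\sum_{j=0}^{m-1}\pi_j .$$

When a team of $m$ is needed, the probability of death is

$$J_m(\mu)=\mathbb E\,\beta(R_m)=\beta(0)+\int\eta(dy)\int_0^\infty F_m\big(\mu(B(y,t))\big)\,\beta'(t)\,dt .\tag{2}$$

We study the problem

$$\min\ J_m(\mu)\quad\text{subject to}\quad \mu\in\mathcal M^+(\mathbb R^2,b),\tag{$P_m$}$$

where $\mathcal M^+(\mathbb R^2,b)$ is the set of nonnegative Borel measures of mass $b$. Its optimal value is $J_m^*(b)$. The case $m=1$ is the problem of [16].

### 1.2. Summary and Contribution

(a) For $m\ge2$, every local minimizer of $(P_m)$ gives positive mass to a curve of finite length, with no assumptions beyond Section 1.1 (Theorem 1). In particular, no measure with a density is even locally optimal. For $m=1$, minimizers give zero mass to every such curve, provided travel is Euclidean and the incident density is bounded above and below on a convex city (Theorem 2).

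(b) In every normed plane, the homogeneous Poisson process minimizes the mean distance to the $m$th nearest point, among periodic Poisson processes of the same mean intensity, if and only if $m=1$ (Theorem 3).

(c) For Riemann integrable incident densities, we identify the limit of $\sqrt b\,(J_m^*(b)-\beta(0))$ in terms of a constant depending only on $m$ and the norm (Theorem 4). For every $m\ge2$, area units much larger than the volunteer spacing miss this limit by a constant factor. For large $m$ that factor exceeds $1.49$ under Euclidean or Manhattan travel.

(d) For finitely many sites, Euclidean travel and the function (1), additive approximation to any fixed accuracy takes polynomial time for every fixed $m$. Unless P = NP, the time can also be polynomial in $b$ and $1/\varepsilon$ only when $m=1$ (Theorem 5).

### 1.3. Paper Organization

Section 2 discusses earlier work and Section 3 collects preliminaries. Section 4 treats the structure of minimizers, Section 5 the homogeneous process, Section 6 area units, and Section 7 complexity. Section 8 concludes.

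## 2. Literature on Optimal Poisson Intensities.

Molchanov and Zuyev [11, 12] developed first- and second-order optimality conditions for Poisson functionals, together with high-intensity asymptotics and descent algorithms. For $m=1$, the $b^{-1/2}$ law and the exponent $2/3$ in Section 6 are classical in quantization [17, 5, 3]. Our lower bound there adapts the "firewall" argument in [5]. Recent work on several emergency types [13] also uses a first-arrival objective.

Closest to Theorem 3 is the work of Błaszczyszyn and Yogeshwaran [2]. At a fixed radius, they show that comparisons of $m$-fold coverage between Poisson processes and certain more clustered ones reverse as $m$ grows. Our objective integrates over all radii, so gains at small radii compete with losses at large ones. We show that suitable clustering wins already at $m=2$.

Local optimality has been used to bound the dimension of minimizers of pairwise interaction energies [1] and to place optimal transport plans on Lipschitz graphs [10]. Section 4 borrows that general strategy. Here, however, the effective interaction depends on the unknown measure and has no pointwise sign. The new ingredient is an identity that determines the sign of its average.

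Maximizing a sum of sigmoidal functions under linear constraints is NP-hard in general [14]. Theorem 5 obtains hardness from planar geometry alone, with one fixed sigmoid, one budget constraint and polynomially bounded data. We are not aware of earlier results on the structure or complexity of the planar problem $(P_m)$ for $m\ge2$.

## 3. PRELIMINARIES.

We repeatedly use

$$F_m'=-\pi_{m-1},\qquad F_m''=\pi_{m-1}-\pi_{m-2}.\tag{3}$$

Both derivatives are bounded by one in absolute value. Note that $F_m'(0)=0$ exactly when $m\ge2$.

**Definition 1 (Local Minimizer).** A feasible $\mu$ is a *local minimizer* if it minimizes $J_m$ among feasible measures in some total variation neighborhood of $\mu$. Global minimizers and local minimizers in the weak topology are included.

**Definition 2 (Curves).** A *curve* is the image of a Lipschitz map $[0,1]\to\mathbb R^2$, so a point counts as a curve. Given a finite measure $\mu$, let $\mathcal C$ be a countable union of curves of largest possible $\mu$-measure. The maximum is attained, since a union along a maximizing sequence is again such a set. The restriction $\mu^\circ$ of $\mu$ to the complement of $\mathcal C$ vanishes on every curve.

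**Lemma 1 (Existence).** *Problem $(P_m)$ has a minimizer.*

*Proof.* Fix $y_0\in\mathcal S$. Moving to $y_0$ all mass outside $B(y_0,2\operatorname{diam}\mathcal S)$ increases no distance to $\mathcal S$. We may therefore work in a weakly compact set of measures. If $\mu_n\to\mu$ weakly, then for each $y$ we have $\mu_n(B(y,t))\to\mu(B(y,t))$ for all but countably many $t$. Hence $J_m$ is weakly continuous by bounded convergence. ∎

Call a Euclidean unit vector $e$ *tangent* to a set $E$ at $x\in E$ if there are $x_n\in E\setminus\{x\}$ with $x_n\to x$ and $(x_n-x)/|x_n-x|$ converging to $e$ or to $-e$. The next fact is classical; compare [9, Chapter 15].

**Lemma 2 (Missing Directions).** *The points of $E\subset\mathbb R^2$ at which some unit vector fails to be tangent can be covered by countably many curves.*

*Proof.* Let $v$ range over a countable dense set of unit vectors, and $n$ over the positive integers. Let $E_{v,n}$ consist of those $x\in E$ such that

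$$|(x'-x)\cdot v|\ge|x'-x|/n\quad\text{for all }x'\in E\text{ with }|x'-x|<1/n .$$

If $e$ is not tangent at $x$, then $x\in E_{v,n}$ for some $v$ nearly orthogonal to $e$ and some large $n$. On any subset of $E_{v,n}$ of diameter less than $1/n$, the map $x\mapsto x\cdot v$ has a Lipschitz inverse. This inverse extends to a compact interval, so the subset lies on a curve. ∎

## 4. STRUCTURE OF OPTIMAL MEASURES.

### 4.1. Teams of Two or More

Fix a feasible $\mu$ and put

$$w_y(t)=F_m''\big(\mu(B(y,t))\big)\,\beta'(t),\qquad a(x)=\int w_y(\|x-y\|)\,\eta(dy).$$

Note that $|w_y|\le\beta'(0)$. The function $a$ measures the short-range repulsion of volunteer mass at $x$. We show that optimality forces $a\ge0$ almost everywhere off the curves, and then we compute the integral of $a$.

**Lemma 3 (Two-Point Condition).** *Let $\mu$ be a local minimizer and let $x,x'\in\operatorname{supp}\mu$. Let $I_y$ be the interval with endpoints $\|x-y\|$ and $\|x'-y\|$. Then*

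$$D(x,x'):=\int\eta(dy)\int_{I_y}w_y(t)\,dt\ \ge\ 0 .$$

*Proof.* For $r>0$ set

$$\nu_r=\frac{\mu|_{B(x,r)}}{\mu(B(x,r))}-\frac{\mu|_{B(x',r)}}{\mu(B(x',r))}.$$

The measure $\mu+s\nu_r$ is feasible for small $s$ of either sign. The second derivative of $J_m(\mu+s\nu_r)$ at $s=0$ is therefore nonnegative:

$$\int\eta(dy)\int_0^\infty w_y(t)\,\nu_r(B(y,t))^2\,dt\ge0 .$$

As $r\downarrow0$, the square tends to the indicator of $I_y$, except possibly at the two endpoints. Apply dominated convergence. ∎

Call a pair $(x,y)$ *regular* if the following three conditions hold:

- the norm is differentiable at $x-y$;
- the sphere centered at $y$ and passing through $x$ is $\mu$-null;
- $\beta'$ is continuous at $\|x-y\|$.

For fixed $y$, the points $x$ that violate one of these conditions lie on countably many rays from $y$ and countably many spheres centered at $y$. They form a $\mu^\circ$-null set. By Fubini's theorem, $(\mu^\circ\otimes\eta)$-almost every pair is regular.

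**Lemma 4 (Repulsion off the Curves).** *If $\mu$ is a local minimizer, then $a(x)\ge0$ for $\mu^\circ$-almost every $x$.*

*Proof.* By Lemma 2 and the preceding paragraph, $\mu^\circ$-almost every $x$ has two properties. Every unit vector is tangent to $\operatorname{supp}\mu$ at $x$, and $(x,y)$ is regular for $\eta$-almost every $y$. Fix such an $x$, and let $u_y$ be the gradient of the norm at $x-y$.

Given a unit vector $e$, choose $x_n\in\operatorname{supp}\mu$ approaching $x$ in direction $e$ or $-e$. For regular $(x,y)$, the interval between $\|x-y\|$ and $\|x_n-y\|$ has length $|x_n-x|\,(|u_y\cdot e|+o(1))$, and $w_y$ is continuous at $\|x-y\|$. Lemma 3 and bounded convergence give

$$0\le\lim_{n\to\infty}\frac{D(x,x_n)}{|x_n-x|}=\int|u_y\cdot e|\;w_y(\|x-y\|)\,\eta(dy).\tag{4}$$

Parametrize $\partial K$ by Euclidean arclength $s$, with unit tangent $e(s)$. Because $u_y$ is a gradient of the norm, the linear function $z\mapsto u_y\cdot z$ has maximum $1$ and minimum $-1$ on $K$. Its total variation around the convex curve $\partial K$ is therefore

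$$\int|u_y\cdot e(s)|\,ds=4 .$$

Put $e=e(s)$ in (4) and integrate over $s$. This gives $4a(x)\ge0$. ∎

**Lemma 5 (Rank Identity).** *For $m\ge2$ and every feasible $\mu$,*

$$\int a\,d\mu^\circ=\mathbb E\big[\beta'(R_m);\,X_m\notin\mathcal C\big]-\mathbb E\big[\beta'(R_{m-1});\,X_{m-1}\notin\mathcal C\big].$$

*Proof.* Suppose $(x,y)$ is regular, and add a volunteer at $x$ to the process. Almost surely no other volunteer is at the same distance from $y$. The added volunteer is thus the $j$th nearest to $y$ with probability $\pi_{j-1}(\mu(B(y,\|x-y\|)))$. The Mecke equation [8, Theorem 4.1] gives

$$\mathbb E\big[\beta'(R_j);\,X_j\notin\mathcal C\big]=\iint\pi_{j-1}\big(\mu(B(y,\|x-y\|))\big)\,\beta'(\|x-y\|)\,\mu^\circ(dx)\,\eta(dy).$$

Subtract the case $j=m-1$ from the case $j=m$ and use (3). ∎

**Theorem 1 (Concentration on Curves).** *Let $m\ge2$, and let the norm, $\eta$, $\beta$ and $b$ be as in Section 1.1. Every local minimizer $\mu$ of $(P_m)$ satisfies*

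$$\mathbb P(X_{m-1}\in\mathcal C)\ \ge\ \frac{\mathbb E\big[\beta'(R_{m-1})-\beta'(R_m)\big]}{\beta'(0)}\ >\ 0 .\tag{5}$$

*In particular, $\mu$ gives positive mass to some curve and is not absolutely continuous.*

*Proof.* Lemmas 4 and 5 give

$$\mathbb E\big[\beta'(R_{m-1});\,X_{m-1}\notin\mathcal C\big]\le\mathbb E\big[\beta'(R_m);\,X_m\notin\mathcal C\big]\le\mathbb E\,\beta'(R_m).$$

Hence

$$\mathbb E\big[\beta'(R_{m-1})-\beta'(R_m)\big]\le\mathbb E\big[\beta'(R_{m-1});\,X_{m-1}\in\mathcal C\big]\le\beta'(0)\,\mathbb P(X_{m-1}\in\mathcal C).$$

The variable $\beta'(R_{m-1})-\beta'(R_m)$ is nonnegative. It is positive when there are exactly $m-1$ volunteers in total, an event of positive probability. This proves (5), and (5) forces $\mu(\mathcal C)>0$. ∎

We record three consequences of the theorem and its proof.

(a) For the function (1),

$$-\beta''=0.262\,(2\beta-1)\,\beta'\ge1.46\,\beta'(0)\,\beta' .$$

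Thus (5) gives

$$\mathbb P(X_{m-1}\in\mathcal C)\ge1.46\,\big(J_m(\mu)-J_{m-1}(\mu)\big).$$

The share of incidents that draw on the curves is at least the added risk of waiting for the last team member, whatever the size of the city.

(b) The perturbations in Lemma 3 stay within $\operatorname{supp}\mu$. The theorem therefore remains true if volunteers are confined to a prescribed closed region.

(c) Suppose the required team size is random, independent of everything else, and equal to $j\le m$ with probability $\theta_j$. Replace $F_m$ by $\sum_j\theta_jF_j$ in the proof. A local minimizer that vanishes on all curves must then satisfy

$$\theta_1\,\mathbb E\,\beta'(R_1)\ge\sum_{j\ge2}\theta_j\,\mathbb E\big[\beta'(R_{j-1})-\beta'(R_j)\big].$$

This is impossible when $\theta_1=0$.

### 4.2. A Single Volunteer

For continuous demand of the following kind, the restriction $m\ge2$ in Theorem 1 is necessary.

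**Theorem 2 (No Curves for One Volunteer).** *Let $m=1$ and let the norm be Euclidean. Suppose that $\mathcal S$ is convex with nonempty interior, and that $\eta$ has a density lying between two positive constants on $\mathcal S$. Then every local minimizer $\mu$ satisfies*

$$\int\frac{\mu(dx')}{|x-x'|}<\infty\qquad\text{for all }x\in\operatorname{supp}\mu,\tag{6}$$

*and gives zero mass to every curve.*

*Proof.* Define

$$\phi_y(r)=\int_0^re^{-\mu(B(y,t))}\beta'(t)\,dt,\qquad g(x)=\int\phi_y(|x-y|)\,\eta(dy).$$

The derivative of $J_1$ in the direction $b\delta_x-\mu$ is $bg(x)-\int g\,d\mu$, which is the influence function of [16]. It is nonnegative for every $x$, and $g$ is continuous. Hence every point of $\operatorname{supp}\mu$ minimizes $g$ over $\mathbb R^2$. Each $\phi_y$ is concave, with right derivative in $(0,\beta'(0)]$.

*Step 1: the support is interior.* Suppose $x\notin\operatorname{int}\mathcal S$. Choose a unit vector $v$ with $(y-x)\cdot v>0$ for all $y\in\operatorname{int}\mathcal S$. By concavity of $\phi_y$,

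$$\limsup_{\epsilon\downarrow0}\frac{g(x+\epsilon v)-g(x)}{\epsilon}\le\int\phi_y'(|x-y|)\,\frac{(x-y)\cdot v}{|x-y|}\,\eta(dy)<0 .$$

So $x\notin\operatorname{supp}\mu$.

*Step 2: a second-order bound.* Fix $x\in\operatorname{supp}\mu$ and $\rho>0$ with $B(x,\rho)\subset\mathcal S$. Let $0<\epsilon\le\rho/4$. For a unit vector $e$, write $r=|x-y|$ and $r'=|x+\epsilon e-y|$, and put

$$\Delta_y(e)=\phi_y(r)+\phi_y'(r)(r'-r)-\phi_y(r')\ge0 .$$

For $y\ne x$ we have

$$r'-r\le\epsilon\,\frac{e\cdot(x-y)}{r}+\frac{\epsilon^2}{2r}.\tag{7}$$

Average the inequality $g(x+\epsilon e)\ge g(x)$ over $e$ uniform on the circle. The linear term in (7) averages to zero, and $\int|x-y|^{-1}\eta(dy)<\infty$. Therefore

$$\int\operatorname{avg}_e\Delta_y(e)\,\eta(dy)\le C\epsilon^2.\tag{8}$$

Here and below, constants do not depend on $\epsilon$.

*Step 3: the contribution of nearby mass.* Let $A=\{y:\rho/2<|y-x|<\rho\}$ and take $y\in A$. One third of all directions satisfy $e\cdot(x-y)/r\le-1/2$, and for these (7) gives $r'\le r-\epsilon/4$. For $t\le r$,

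$$\phi_y'(t)-\phi_y'(r)\ge e^{-b}\beta'(\rho)\,\mu\{x':t<|x'-y|\le r\}.$$

Since $\Delta_y(e)=\int_{r'}^r(\phi_y'(t)-\phi_y'(r))\,dt$, keeping only $t\in[r-\epsilon/4,\,r-\epsilon/8]$ gives, for these directions,

$$\Delta_y(e)\ge c\,\epsilon\;\mu\{x':0\le|x-y|-|x'-y|<\epsilon/8\}.$$

Insert this in (8) and use the lower bound on the density:

$$\int\frac1\epsilon\operatorname{area}\big\{y\in A:0\le|x-y|-|x'-y|<\epsilon/8\big\}\,\mu(dx')\le C'.\tag{9}$$

For $x'=x$, the integrand tends to infinity as $\epsilon\downarrow0$. For $0<|x'-x|<\rho$, the function $y\mapsto|x-y|-|x'-y|$ vanishes on the perpendicular bisector of $x$ and $x'$. This line meets $A$ in length at least $\rho$. On that part of the line, the gradient of the function has size $|x-x'|/|x-y|\le2|x-x'|/\rho$. So the lower limit of the integrand in (9) is at least $\rho^2/(16|x-x'|)$. Fatou's lemma now gives (6).

Finally, (6) implies $\mu(B(x,r))/r\to0$ at every point of the support. A finite measure with this property vanishes on all sets of finite one-dimensional Hausdorff measure [9, Theorem 6.9]. ∎

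Under the hypotheses of Theorem 2 on the norm and on $\eta$, an optimal measure thus charges a curve if and only if $m\ge2$.

## 5. The Homogeneous Process.

Theorem 1 uses the decrease of $\beta'$. When $b$ is large, distances are short and $\beta$ is nearly linear on the relevant scale, so the effect could conceivably vanish. This section and the next show that clustering still improves the objective at leading order.

Let $\nu$ be a locally finite measure, periodic with respect to some lattice, with mass $\lambda>0$ per unit area. The mean distance from $y$ to the $m$th nearest point of the corresponding Poisson process is

$$\rho_\nu(y)=\int_0^\infty F_m\big(\nu(B(y,t))\big)\,dt .$$

This is a bounded periodic function of $y$. Write $\mathcal R_m(\nu)$ for its average over a period. Define

$$c_m=\inf_\nu\sqrt\lambda\,\mathcal R_m(\nu),\qquad u_m=\int_0^\infty F_m(\omega t^2)\,dt=\frac{\Gamma(m+\frac12)}{\sqrt\omega\,\Gamma(m)}.$$

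The product $\sqrt\lambda\,\mathcal R_m(\nu)$ is invariant under dilations, and Lebesgue measure gives the value $u_m$.

**Theorem 3 (Symmetry Breaking).** *For every norm on $\mathbb R^2$, we have $c_1=u_1$ and*

$$\frac{2m+1}{3m}\,u_m\le c_m<u_m\qquad\text{for all }m\ge2 .$$

*For the Manhattan norm, $c_m/u_m\to2/3$. For the Euclidean norm, $\limsup_m c_m/u_m<0.669$.*

*Proof.* *Step 1: the lower bound.* Let $G=m^{-1}\sum_{j=1}^mF_j$. Then $G\le F_m$, and $G''=\pi_{m-1}/m\ge0$ by (3). If $\lambda=1$, the average of $\nu(B(y,t))$ over $y$ is $\omega t^2$. Jensen's inequality gives

$$\mathcal R_m(\nu)\ge\int_0^\infty G(\omega t^2)\,dt=\frac1m\sum_{j=1}^mu_j=\frac{2m+1}{3m}\,u_m .$$

The last equality follows by induction from $u_{m+1}=u_m(2m+1)/(2m)$. For $m=1$ this proves $c_1=u_1$.

*Step 2: the second variation.* Let $m\ge2$. For $\xi\ne0$, consider $\nu_s=(1+s\cos(\xi\cdot x))\,dx$ with $|s|\le1/2$. Put $\chi_t(\xi)=\int_{tK}\cos(\xi\cdot x)\,dx$. By symmetry of $K$,

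$$\nu_s(B(y,t))=\omega t^2+s\,\chi_t(\xi)\cos(\xi\cdot y).$$

Taylor's formula, with the exponential decay of $F_m''$, yields

$$\mathcal R_m(\nu_s)=u_m+\frac{s^2}4\,q(\xi)+o(s^2),\qquad q(\xi)=\int_0^\infty F_m''(\omega t^2)\,\chi_t(\xi)^2\,dt .$$

It suffices to show that $q$ is negative somewhere.

The function $q$ is continuous, and it is integrable by Plancherel's theorem. Differentiating $\int_0^\infty F_m(\lambda\omega t^2)\,dt=\lambda^{-1/2}u_m$ twice at $\lambda=1$ gives $q(0)=\frac34u_m>0$. Fourier inversion gives

$$H(z):=\frac1{(2\pi)^2}\int q(\xi)\cos(\xi\cdot z)\,d\xi=\int_0^\infty F_m''(\omega t^2)\operatorname{area}\big(tK\cap(tK+z)\big)\,dt .$$

*Step 3: $H$ is too flat at the origin.* Choose a point of $\partial K$ with a unique supporting line, and let $e$ be a unit vector parallel to that line. For $|p|\le h$, let $\ell(p)$ be the Euclidean length of the chord of $K$ parallel to $e$ at signed distance $p$ from the origin. Here $2h$ is the width of $K$ perpendicular to $e$.

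The function $\ell$ is even and concave. Uniqueness of the supporting line gives $\ell(h-\tau)/\tau\to\infty$ as $\tau\downarrow0$. Consequently the set $\{\ell<\epsilon\}$ has length at most $C\epsilon$ for all $\epsilon>0$, and length $o(\epsilon)$ as $\epsilon\downarrow0$. Now

$$\operatorname{area}\big(K\cap(K+\epsilon e)\big)=\int_{-h}^h(\ell(p)-\epsilon)_+\,dp=\omega-2h\epsilon+\delta(\epsilon),$$

where $\delta(\epsilon)=\int_{-h}^h(\epsilon-\ell(p))_+\,dp$. Thus $0\le\delta(\epsilon)\le C\epsilon^2$ and $\delta(\epsilon)=o(\epsilon^2)$. By scaling,

$$H(0)-H(\epsilon e)=2h\epsilon\int_0^\infty F_m''(\omega t^2)\,t\,dt-\int_0^\infty F_m''(\omega t^2)\,t^2\,\delta(\epsilon/t)\,dt .$$

The first integral equals $-F_m'(0)/(2\omega)$, which is zero because $m\ge2$. The second is $o(\epsilon^2)$ by dominated convergence.

If $q$ were nonnegative, Fatou's lemma would give

$$\frac1{2(2\pi)^2}\int(\xi\cdot e)^2q(\xi)\,d\xi\le\lim_{\epsilon\downarrow0}\frac{H(0)-H(\epsilon e)}{\epsilon^2}=0 .$$

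Then $q\equiv0$, contradicting $q(0)>0$. Hence $c_m<u_m$.

*Step 4: large teams.* Let $\Lambda$ be a lattice with one point per unit area. Let $\nu$ place mass $\alpha=m+m^{2/3}$ at each of its points. For $j\ge1$, Chebyshev's inequality gives

$$F_m(j\alpha)\le\frac{j\alpha}{(j\alpha-m)^2}\le\frac{2m^{-1/3}}{j}.$$

The number of lattice points in $B(y,t)$ grows like $t^2$. Hence $\rho_\nu(y)=\operatorname{dist}(y,\Lambda)+O(m^{-1/3})$, uniformly in $y$. Since $u_m\sim\sqrt{m/\omega}$, we obtain

$$\limsup_{m\to\infty}c_m/u_m\le\sqrt\omega\,\tau_\Lambda,$$

where $\tau_\Lambda$ is the average distance to $\Lambda$.

Manhattan balls of unit area tile the plane by a lattice. For that lattice $\sqrt\omega\,\tau_\Lambda=2/3$, which matches Step 1. For the Euclidean norm and the hexagonal lattice,

$$\sqrt\omega\,\tau_\Lambda=\sqrt\pi\left(\frac13+\frac{\log3}{4}\right)\left(\frac2{3\sqrt3}\right)^{1/2}=0.6685\ldots$$

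This completes the proof. ∎

## 6. Do Area Units Matter?

For each $b$, suppose the plane is partitioned into at most countably many Borel area units. Let $J_m^{\rm unit}(b)$ be the infimum of $J_m$ over feasible measures having constant density on each unit.

Call the partitions *coarse* if, for every $A>0$, the $\eta$-probability that $B(y,A/\sqrt b)$ lies in a single unit tends to one as $b\to\infty$. When $\eta$ has a bounded density, this covers every fixed finite partition with boundaries of zero area. It also covers square grids whose side $\ell_b$ satisfies $\ell_b\sqrt b\to\infty$.

**Theorem 4 (Large Budgets).** *Suppose $\eta$ has a Riemann integrable density $f$, and put $\kappa=\beta'(0)\left(\int f^{2/3}\right)^{3/2}$. For every norm and every $m\ge1$, the following hold.*

*(a) $\displaystyle\lim_{b\to\infty}\sqrt b\,\big(J_m^*(b)-\beta(0)\big)=\kappa c_m$.*

*(b) For coarse partitions, $\displaystyle\liminf_{b\to\infty}\sqrt b\,\big(J_m^{\rm unit}(b)-\beta(0)\big)\ge\kappa u_m$.*

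*(c) For square grids with $\ell_b\to0$ and $\ell_b\sqrt b\to\infty$, the expression in (b) converges to $\kappa u_m$.*

*Proof.* We use Hölder's inequality, for sums and for integrals, in the form

$$\int f\,p^{-1/2}\ge\Big(\int f^{2/3}\Big)^{3/2}\Big(\int p\Big)^{-1/2}.\tag{10}$$

Equality holds when $p$ is proportional to $f^{2/3}$.

*Upper bound in (a).* Let $\nu$ be periodic with unit mass per unit area. Choose finitely many disjoint half-open squares $Q_i$ covering a neighborhood of $\mathcal S$. Choose $p=\sum_ip_i\mathbf 1_{Q_i}$ with $p_i>0$ and $\int p<1$. Define

$$\mu_b(E)=\sum_i\nu\big(\sqrt{bp_i}\,(E\cap Q_i)\big).$$

Its mass is $b(\int p+o(1))\le b$ for large $b$. Adding the missing mass cannot increase (2).

There are $t_0,c,C>0$ such that $\mu_b(B(y,t))\ge cbt^2-C$ for $y\in\mathcal S$ and $t\le t_0$. This is because such a ball contains a square of side comparable to $t$ lying in a single $Q_i$. The range $t>t_0$ therefore contributes $o(b^{-1/2})$ to (2). Also, the integrand in

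$$\int_0^{t_0\sqrt b}F_m\big(\mu_b(B(y,s/\sqrt b))\big)\,ds$$

has an integrable majorant independent of $b$ and $y$. For $y\in\mathcal S\cap\operatorname{int}Q_i$, this integral equals $p_i^{-1/2}\rho_\nu(\sqrt{bp_i}\,y)+o(1)$.

The rapidly oscillating functions $\rho_\nu(\sqrt{bp_i}\,\cdot)$ converge weakly to their mean $\mathcal R_m(\nu)$. Using $\beta'\le\beta'(0)$, we get

$$\limsup_{b\to\infty}\sqrt b\,\big(J_m^*(b)-\beta(0)\big)\le\beta'(0)\,\mathcal R_m(\nu)\int fp^{-1/2}.$$

Take $p$ proportional to positive step functions that approximate $f^{2/3}$ from above, and let $\int p\uparrow1$. Minimizing over $\nu$ gives the bound $\kappa c_m$.

*Lower bound in (a).* Fix $\theta>0$ and a grid of half-open squares of side $\ell$. Let $\mathcal Q$ be the finite set of squares meeting $\mathcal S$, and let $f_Q=\inf_Qf$. Let $d_\ell$ be the diameter of a square in the travel norm.

Take a feasible $\mu$ and a square $Q\in\mathcal Q$. Let $\nu$ be the periodic extension of $\mu|_Q$, plus the multiple of length measure on the grid lines that has mass $\theta b$ per square. Then $\nu$ has mass $(\mu(Q)+\theta b)/\ell^2$ per unit area.

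For $y\in Q$, let $d(y)$ be the distance from $y$ to $\partial Q$. If $t<d(y)$, then $\nu(B(y,t))=\mu(B(y,t))$. If $t\ge d(y)$, the grid lines give $\nu(B(y,t))\ge cb\,(t-d(y))$, where $c>0$ does not depend on $\mu$ or $b$. Since $\int_0^\infty F_m=m$,

$$\rho_\nu(y)\le\int_0^{d(y)}F_m\big(\mu(B(y,t))\big)\,dt+\frac m{cb}.$$

Integrate over $Q$ and use the definition of $c_m$. Then multiply by $f_Q\,\beta'(d_\ell)$ and sum over $Q$. Uniformly in $\mu$,

$$\sqrt b\,\big(J_m(\mu)-\beta(0)\big)\ge\beta'(d_\ell)\,c_m\sum_{Q\in\mathcal Q}\frac{f_Q\,\ell^3}{(\mu(Q)/b+\theta)^{1/2}}-O(b^{-1/2}).$$

By (10), the sum is at least

$$\Big(\sum_Q\ell^2f_Q^{2/3}\Big)^{3/2}(1+\theta\,\#\mathcal Q)^{-1/2}.$$

Let $b\to\infty$, then $\theta\to0$, then $\ell\to0$.

*Proof of (b).* Let $\mu=bp\,dx$, where $p$ is constant on each unit and $\int p=1$. Fix $A,\theta>0$. Let $E_b$ be the set of $y\in\mathcal S$ for which $B(y,A/\sqrt b)$ lies in one unit. For $y\in E_b$, monotonicity of $F_m$ gives

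$$\begin{aligned}
\sqrt b\int_0^\infty F_m\big(\mu(B(y,t))\big)\beta'(t)\,dt
&\ge\beta'(A/\sqrt b)\int_0^AF_m\big((p(y)+\theta)\,\omega s^2\big)\,ds\\
&\ge\frac{\beta'(A/\sqrt b)}{(p(y)+\theta)^{1/2}}\int_0^{A\sqrt\theta}F_m(\omega s^2)\,ds .
\end{aligned}$$

By (10),

$$\int_{E_b}f\,(p+\theta)^{-1/2}\ge\Big(\int_{E_b}f^{2/3}\Big)^{3/2}\big(1+\theta\operatorname{area}\mathcal S\big)^{-1/2}.$$

Coarseness and Hölder's inequality give $\int_{E_b}f^{2/3}\to\int f^{2/3}$. These bounds do not depend on $p$. Let $b\to\infty$, then $A\to\infty$, then $\theta\to0$.

*Proof of (c).* Let $p$ be a continuous, compactly supported probability density that is positive on $\mathcal S$. Obtain $\mu_b$ by averaging $bp$ over each square. The averages of $p$ converge uniformly to $p$, so

$$\mu_b(B(y,s/\sqrt b))\to p(y)\,\omega s^2 .$$

The domination used in the upper bound of (a) applies again and gives

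$$\sqrt b\,\big(J_m(\mu_b)-\beta(0)\big)\to\beta'(0)\,u_m\int fp^{-1/2}.$$

Take $p$ proportional to continuous functions approximating $f^{2/3}$ from above, and combine with (b). ∎

Theorems 3 and 4 answer the question in the section title for large budgets. For $m=1$, the grids in (c) are asymptotically lossless. For every $m\ge2$, any coarse partition inflates the excess probability of death by an asymptotic factor of at least $u_m/c_m>1$. As $m\to\infty$, this factor tends to $3/2$ for Manhattan travel and eventually exceeds $1.49$ for Euclidean travel.

The scale in the definition of coarseness is the right one. Averaging a measure over squares of side $\ell_b$ moves each volunteer by $O(\ell_b)$, so it changes $J_m$ by $O(\ell_b)$. Grids with $\ell_b\sqrt b\to0$ are therefore asymptotically lossless for every $m$.

## 7. COMPUTATIONAL COMPLEXITY.

In this section travel is Euclidean, $\beta$ is given by (1), and $m$ is fixed. An instance consists of finitely many incident sites with integer coordinates and rational probabilities, a rational budget $b$, and a rational accuracy $\varepsilon>0$. The task is to compute $J_m^*(b)$ to within additive error $\varepsilon$.

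We use the following known result [4]. Given a finite set $V\subset\mathbb Z^2$ and an integer $k$, it is NP-hard to decide whether $V$ contains $k$ points no two of which are horizontal, vertical or diagonal neighbors. We call such points *independent*. By shrinking empty gaps between rows and columns, we may assume that the coordinates are at most $2\,\#V$ in absolute value.

**Theorem 5 (Complexity Dichotomy).**

*(a) For $m=1$, the task can be solved in time polynomial in the input length, $b$ and $1/\varepsilon$.*

*(b) For each fixed $m\ge2$, the task is NP-hard, even if the coordinates, $b$ and $1/\varepsilon$ are bounded by a polynomial in the number of sites.*

*(c) For each fixed $m$ and fixed $\varepsilon$, the task can be solved in polynomial time.*

Parts (a) and (c) use standard methods and show that (b) is sharp.

*Proof.* Write $\sigma=1-\beta$. Then $\sigma(t)$ is comparable to $e^{-0.262t}$, and $\beta'\le\sigma\le1$. In (a) and (c) it suffices to achieve error $O(\varepsilon)$, with $1/\varepsilon$ an integer. In those two parts, choose a positive integer $T=O(1+\log(1/\varepsilon))$ with $\sigma(T)\le\varepsilon$.

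*Proof of (a).* Move mass within distance $T$ of a site to a nearest point of $\varepsilon\mathbb Z^2$, and move all other mass to one of the sites. This increases $J_1$ by at most $\varepsilon$. It leaves $O(T^2/\varepsilon^2)$ candidate points per site.

On the resulting simplex, $J_1$ is convex and has second derivative at most $b^2$ along every segment parametrized by $[0,1]$. The Frank-Wolfe method therefore reaches error $\varepsilon$ in $O(1+b^2/\varepsilon)$ iterations [7, 16]. Each iteration takes polynomial time at the required precision.

*Proof of (c).* We use the shifting method of [6]. Replacing $R_m$ by $\min(R_m,T)$ changes the objective by at most $\varepsilon$.

Consider the square grid of side $3T/\varepsilon$ and its $1/\varepsilon$ shifts by multiples of $(3T,3T)$. Each site is within $T$ of a grid line for at most two shifts. For some shift, these sites have total probability at most $2\varepsilon$, and we discard them. The remaining objective is a sum over the occupied squares, and each term depends only on the mass in its own square.

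In each square, move the mass to a subgrid of mesh $\varepsilon$, which has $N=N(\varepsilon)$ points. Cap each mass at a level $M$ with $F_m(M)\le\varepsilon$, and round it down to a multiple of $\varepsilon/N$. These operations cost $O(\varepsilon)$ in total. The number of configurations per square now depends only on $m$ and $\varepsilon$. Enumerate them and divide the budget by dynamic programming.

*Proof of (b).* Constants in this part depend only on $m$.

*Step 1: the most efficient cluster size.* Let $G=1-F_m$. The function $sG'(s)-G(s)$ has derivative $sG''(s)$. By (3), it increases from zero on $[0,m-1]$ and then decreases strictly to $-1$. So $G(s)/s$ has a unique maximizer $\alpha>m-1\ge1$, and $G''(\alpha)<0$. Put

$$\gamma=G(\alpha)/\alpha\in(0,1],\qquad\varphi(s)=\gamma s-G(s).$$

The function $\varphi$ is nonnegative, is 1-Lipschitz, and vanishes only at $0$ and $\alpha$. Moreover $\varphi'(0)>0$, $\varphi''(\alpha)>0$ and $\varphi(s)\to\infty$. Hence for some $c_0>0$,

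$$\varphi(s)\ge c_0\min\big\{1,\operatorname{dist}(s,\{0,\alpha\})^2\big\}.\tag{11}$$

*Step 2: the instance.* Take $(V,k)$ with $n=\#V\ge2$ and $1\le k\le n$. Let $L\ge4$ be an even integer, fixed in Step 5. There are two kinds of incident sites:

- *Stations* are the points of $LV$, each with weight $1$.
- *Clients* are the distinct points $L\big(v+(\pm\frac12,\pm\frac12)\big)$ with $v\in V$, each with weight $\frac12$.

Denote the weights by $\lambda_y$ and their sum by $Z\le3n$. Let $\eta$ be the normalized weights, and set $b=k\alpha$.

Each station has exactly four *adjacent* clients, at distance $r=L/\sqrt2$. Every other pair of a station and a different site is at distance at least $L$. Two stations share an adjacent client exactly when they come from neighbors in $V$.

Minimizing $J_m$ is equivalent to maximizing

$$W(\mu)=Z\,(1-J_m(\mu))=\sum_y\lambda_y\int_0^\infty G\big(\mu(B(y,t))\big)\,\beta'(t)\,dt .$$

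Put $W_0=\gamma b\,(\sigma(0)+2\sigma(r))$. If $V$ has $k$ independent points, place mass $\alpha$ at each corresponding station. These $k$ stations and their $4k$ distinct clients give $W\ge W_0$.

*Step 3: an upper bound for every measure.* Let $\mu$ be feasible, and let $d(x)$ be the distance from $x$ to the set of stations. Move each $x$ to a nearest station $\tilde x$, obtaining $\tilde\mu=\sum_v\alpha_v\delta_v$. From now on $v$ ranges over stations and $z$ over clients. Put

$$\Phi=\sum_v\varphi(\alpha_v),\qquad \Delta=\int\min(d,1)\,d\mu,\qquad s_z=\sum_{v\text{ adjacent to }z}\alpha_v .$$

Split the time integral in $W$ at $T=L/4$, writing $W=W_{\rm near}+W_{\rm far}$.

For $t\le T$, the balls of radius $t$ about distinct sites are disjoint. The station balls hold total mass $b-\mu(d>t)$, and the client balls hold at most $\mu(d>t)$. Therefore

$$\sum_y\lambda_yG\big(\mu(B(y,t))\big)\le\gamma b-\frac\gamma2\,\mu(d>t)-\sum_v\varphi\big(\mu(B(v,t))\big).$$

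The differences $\alpha_v-\mu(B(v,t))$ are nonnegative and sum to $\mu(d>t)$. Since $\varphi$ is nonnegative and 1-Lipschitz, the last sum is at least $\frac\gamma4(\Phi-\mu(d>t))$. The right side is thus at most $\gamma b-\frac\gamma4(\Phi+\mu(d>t))$. With $c_*=\gamma\beta'(1)/4$, integration gives

$$W_{\rm near}(\mu)\le\gamma b\,(\sigma(0)-\sigma(T))-c_*(\Phi+\Delta).\tag{12}$$

For each site $y$, consider the times $t\ge T$ at which exactly one of $x$ and $\tilde x$ lies in $B(y,t)$. The integral of $\beta'$ over these times is at most $\sigma(T)\min(d(x),1)$. Since $G$ is 1-Lipschitz,

$$W_{\rm far}(\mu)\le W_{\rm far}(\tilde\mu)+3n\,\sigma(T)\,\Delta.\tag{13}$$

Under $\tilde\mu$, for $t<L$, the ball about a station $v$ has mass $\alpha_v$. The ball about a client $z$ has mass zero for $t<r$ and mass $s_z$ for $r\le t<L$. Using $\sum_zs_z=4b$, we obtain

$$W_{\rm far}(\tilde\mu)\le\gamma b\,\sigma(T)+\frac{\sigma(r)}2\Big(4\gamma b-\sum_z\varphi(s_z)\Big)+3n\,\sigma(L).\tag{14}$$

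Suppose $3n\sigma(T)\le c_*$, which also gives $\sigma(r)/2\le c_*$. Adding (12)–(14),

$$W(\mu)\le W_0-\frac{\sigma(r)}2\Big(\Phi+\sum_z\varphi(s_z)\Big)+3n\,\sigma(L).\tag{15}$$

*Step 4: negative instances.* Suppose $V$ has no $k$ independent points, and put $\zeta=1/(8n)$. We claim that

$$\Phi+\sum_z\varphi(s_z)\ge c_0\zeta^2 .$$

If $\Phi<c_0\zeta^2$, then by (11) each $\alpha_v$ is within $\zeta$ of $0$ or of $\alpha$. Since $\sum_v\alpha_v=k\alpha$ and $n\zeta<\alpha$, exactly $k$ of them are near $\alpha$. Two of these stations share a client $z$. For that client, $s_z\ge2\alpha-2\zeta\ge\alpha+3/4$, so $\varphi(s_z)\ge c_0\zeta^2$. This proves the claim.

*Step 5: the gap.* Since $T=L/4$ and $r=L/\sqrt2$, we can choose $L=O(\log n)$ such that

$$3n\,\sigma(T)\le c_*\qquad\text{and}\qquad3n\,\sigma(L)\le c_0\zeta^2\sigma(r)/4 .$$

For a negative instance, (15) then gives $W(\mu)\le W_0-c_0\zeta^2\sigma(r)/4$ for every feasible $\mu$. Because $\sigma(r)\ge n^{-O(1)}$, the two cases are separated by at least $n^{-O(1)}$ in $J_m^*$.

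Finally, $J_m^*$ is 1-Lipschitz in $b$, since $|F_m'|\le1$. We may therefore replace $k\alpha$ and the threshold $W_0$ by rational approximations with $O(\log n)$ bits, computable in polynomial time. ∎

## 8. Concluding Remarks

We have shown that the single-responder model is exceptional. Under the hypotheses of the respective theorems, its optimal measures avoid curves, area units approximate it to leading order, and it can be solved in time polynomial in $b$ and $1/\varepsilon$. All three properties fail as soon as two volunteers are required. For teams, a value optimized over coarse area units therefore overstates the best achievable probability of death, and at large budgets it does so at leading order in the excess over $\beta(0)$.

Several questions remain open. Theorem 1 shows that part of the optimal measure lies on curves. It does not show that all of it does, or that there are atoms. It also does not show that the fraction of mass on curves stays bounded away from zero as $b\to\infty$.

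We have not determined $c_m$ for any $m\ge2$. For small teams the gap $u_m-c_m$ is proved positive, but it may be numerically small. Finally, it would be useful to treat outcomes that depend jointly on several arrival times, as when one volunteer begins resuscitation while another fetches a defibrillator.
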